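# A Short Proof of Strong Convergence of a Composite Iterative Scheme for Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jung's (2010) strong convergence theorems for the composite viscosity scheme for an accretive operator that has a zero and satisfies a range condition. The space is reflexive. It has either a weakly sequentially continuous duality mapping, or a uniformly Gâteaux differentiable norm together with strict convexity or the fixed point property. One argument covers all these spaces, for contractions and weakly contractive mappings alike, and it needs no asymptotic regularity. It uses only $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$ and $\inf r_n>0$. Thus Jung's hypotheses $\liminf\beta_n>0$ and $|r_{n+1}-r_n|\to0$ can be dropped.

## 1. Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$. An operator $A\subset E\times E$ is *accretive* if, whenever $a\in Aw$ and $b\in Az$, some $\ell\in J(w-z)$ satisfies $\langle a-b,\ell\rangle\ge0$. Throughout, $A$ is accretive, $C\subset E$ is closed and convex, and

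$$F:=A^{-1}0\neq\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$

The *resolvents* $J_r=(I+rA)^{-1}$, $r>0$, are then nonexpansive self-mappings of $C$ with fixed point set $F$. A mapping $g:C\to C$ is *weakly contractive* if

$$\|g(x)-g(y)\|\le\|x-y\|-\psi(\|x-y\|),\qquad x,y\in C,\tag{1.2}$$

for some continuous, strictly increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Contractions with constant $k$ correspond to $\psi(t)=(1-k)t$.

We study the scheme

$$x_0\in C,\qquad y_n=\beta_nx_n+(1-\beta_n)J_{r_n}x_n,\qquad x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n,\tag{IS}$$

where $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, $r_n>0$, and

- (C1) $\lim_{n\to\infty}\alpha_n=0$;
- (C2) $\sum_{n=0}^\infty\alpha_n=\infty$.

For constant $g$ and $\beta_n=0$, its strong convergence was studied by Kim and Xu [1], Xu [2], and Aoyama et al. [3]. Qin and Su [4] introduced the weights $\beta_n$, and Chen and Zhu [5] allowed $g$ to be a contraction. Chancelier [6] gave a common framework, with shorter proofs, for several results of this kind. All of these results restrict the variation of $\{\alpha_n\}$.

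In 2010, Jung [7, Theorems 1–3] removed that restriction. He proved strong convergence of (IS) under (C1), (C2), and

- (B) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (R) $r_n\ge\varepsilon>0$ for all $n$, and $|r_{n+1}-r_n|\to0$,

provided that $E$ is reflexive and satisfies one of the following:

- (H1) the norm is uniformly Gâteaux differentiable, and every nonexpansive self-mapping of a nonempty weakly compact convex subset of $E$ has a fixed point;
- (H2) the norm is uniformly Gâteaux differentiable and strictly convex;
- (H3) for some gauge $\varphi$, the duality mapping $J_\varphi$ is single-valued and sequentially continuous from the weak to the weak* topology.

His proof first obtains $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma [8] and the resolvent identity, as was done with Suzuki's lemma for a single averaged mapping in [9]. It then passes to a fixed resolvent and applies a convergence theorem for an implicit path and a lemma on recursive inequalities. Separate arguments treat (H3) and weakly contractive mappings.

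The closest alternative is due to Aoyama and Toyoda [10, 11]. For constant $g$ and $\beta_n=0$ they need only (C1), (C2), and $\inf r_n>0$. They use strong nonexpansiveness of the resolvents to obtain $x_n-J_{r_n}x_n\to0$, and for this they assume that $E$ is uniformly convex as well as uniformly Gâteaux smooth. Their theorem therefore does not cover Jung's.

*Question.* Can convergence be proved under (H1), (H2), or (H3) without first showing that $\|x_{n+1}-x_n\|$ or $\|x_n-J_{r_n}x_n\|$ is small?

We show that it can, with (B) and (R) weakened to

- (B0) $\limsup\beta_n<1$;
- (R0) $r_n\ge\varepsilon>0$ for all $n$.

The idea is to measure distances from two points: the expected limit $q$ and a nearby point $z=J_\lambda g(q)$. If $x_n\not\to q$, there are indices at which $x_n$ is nearly as far from $q$ as possible and $g(q)-q$ points outward. Smoothness passes this property to the preceding indices. Accretivity shows that each such backward step increases the distance from $z$ by a fixed amount, which is impossible for a bounded sequence.

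No uniform convexity, Suzuki lemma, resolvent identity, Banach limit, or quoted lemma on recursive inequalities is used. The three auxiliary lemmas are classical in substance, and we prove them in full.

## 2. Preliminaries and Lemmas

From now on, $E$ is reflexive and satisfies (H1), (H2), or (H3), and (1.1) holds. In each case $E$ is smooth. For $v\ne0$, let $j(v)$ be the unique functional of norm one with $\langle v,j(v)\rangle=\|v\|$, and put $j(0)=0$. Then

$$J(v)=\|v\|\,j(v),\qquad J_\varphi(v)=\varphi(\|v\|)\,j(v).$$

Here a *gauge* is a continuous, strictly increasing, unbounded function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. As in every smooth space, $j(v)$ is the Gâteaux derivative of the norm at $v\neq0$, and $J$ is norm-to-weak* continuous. The norm is *uniformly Gâteaux differentiable* if, for each $h$, the quotient $(\|v+sh\|-\|v\|)/s$ converges as $s\to0$ uniformly for $\|v\|=1$.

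Let $x\in C$, $w=J_rx$, and $b\in Az$. Since $(x-w)/r\in Aw$, accretivity gives $\langle x-w-rb,j(w-z)\rangle\ge0$. Hence

$$\|w-z\|+r\langle b,j(w-z)\rangle\le\langle x-z,j(w-z)\rangle\le\|x-z\|.\tag{2.1}$$

Part (b) of the first lemma is Šmulian's observation on almost norming functionals; see [12].

**Lemma 1.** *Let $h\in E$ and $\delta>0$.*

(a) *As $s\to0$, we have $\|v+sh\|=\|v\|+s\langle h,j(v)\rangle+o(s)$ uniformly for $\|v\|\ge\delta$.*

(b) *There is $\theta>0$ such that $|\langle h,\ell-j(v)\rangle|\le\delta$ whenever $\|v\|\ge\delta$, $\|\ell\|\le1$, and $\langle v,\ell\rangle\ge\|v\|-\theta$.*

*Proof.* (a) By homogeneity it suffices to consider $\|v\|=1$, where the claim is part of (H1) and (H2). Assume (H3). We have

$$0\le\|v+sh\|-\|v\|-s\langle h,j(v)\rangle\le s\langle h,j(v+sh)-j(v)\rangle .$$

If $\|v_k\|=1$ and $s_k\to0$, then a subsequence of $\{v_k\}$ has a weak limit $v$. Along it, both $j(v_k)$ and $j(v_k+s_kh)$ converge weak* to $J_\varphi(v)/\varphi(1)$. So the right-hand side is $o(s)$ uniformly on the unit sphere.

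(b) By (a), choose $s>0$ such that, for all $\|v\|\ge\delta$ and $\|\ell\|\le1$,

$$\langle v,\ell\rangle\pm s\langle h,\ell\rangle\le\|v\pm sh\|\le\|v\|\pm s\langle h,j(v)\rangle+s\delta/2 .$$

Take $\theta=s\delta/2$. □

The next lemma is the part of the resolvent convergence theorem of Reich [13, 14] and Takahashi and Ueda [15] that we need. We follow their methods, with an upper limit in place of a Banach limit, as in [16].

**Lemma 2.** *For each $u\in C$ there is exactly one $q=:Qu\in F$ such that*

$$\langle u-q,J(q-p)\rangle\ge0\qquad\text{for all }p\in F.\tag{2.2}$$

*The mapping $Q$ is nonexpansive, and $\inf_{\lambda>0}\|J_\lambda u-Qu\|=0$.*

*Proof.* For $m=1,2,\dots$, put $z_m=J_mu$ and $b_m=(u-z_m)/m\in Az_m$. By (2.1),

$$\|z_m-p\|\le\langle u-p,j(z_m-p)\rangle\le\|u-p\|,\qquad p\in F.\tag{2.3}$$

So $\{z_m\}$ is bounded and $b_m\to0$. We first find $q\in F$ with $\inf_m\|z_m-q\|=0$.

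Under (H3), pass to a subsequence with $z_m\rightharpoonup q\in C$, and put $w=J_1q$. Accretivity gives $\langle b_m-(q-w),J_\varphi(z_m-w)\rangle\ge0$. In the limit, $\|q-w\|\varphi(\|q-w\|)\le0$, so $q=w$ and $q\in F$. By (2.3),

$$\|z_m-q\|\,\varphi(\|z_m-q\|)\le\langle u-q,J_\varphi(z_m-q)\rangle\to0 .$$

Under (H1) or (H2), the function $\rho(x)=\limsup_m\|z_m-x\|$ is convex, continuous, and coercive. Its minimizers over $C$ therefore form a nonempty weakly compact convex set $K$. By (2.1), $\|J_1x-z_m\|\le\|x-z_m\|+\|b_m\|$, so $J_1(K)\subset K$. Thus $J_1$ has a fixed point $q\in K$. This is immediate under (H1). Under (H2), take the unique point of $K$ nearest to a given $p\in F$.

Suppose that $\delta:=\inf_m\|z_m-q\|>0$. Lemma 1(a) and (2.3) give, as $s\downarrow0$,

$$\|z_m-q-s(u-q)\|\le\|z_m-q\|-s\delta+o(s)$$

uniformly in $m$. Then $\rho(q+s(u-q))<\rho(q)$ for small $s>0$, although $q+s(u-q)\in C$. Hence $\delta=0$.

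In every case, accretivity gives $\langle u-z_m,J(z_m-p)\rangle\ge0$ for $p\in F$, and (2.2) follows by continuity. Finally, if $(u,q)$ and $(u',q')$ both satisfy (2.2), adding the two inequalities gives $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$. This proves uniqueness and nonexpansiveness. □

Inequality (2.2) is the usual characterization of the sunny nonexpansive retraction of $C$ onto $F$ [17], so $Q$ is that retraction. The last lemma is due to Rhoades [18].

**Lemma 3.** *A weakly contractive mapping $G:C\to C$ has exactly one fixed point.*

*Proof.* By (1.2), $\psi(\|x-y\|)\le\|x-Gx\|+\|y-Gy\|$, which gives uniqueness. The numbers $t_n=\|G^nx-G^{n+1}x\|$ satisfy $t_{n+1}\le t_n-\psi(t_n)$, so $t_n\to0$. The first inequality now shows that $\{G^nx\}$ is Cauchy, and its limit is fixed by $G$. □

## 3. Main Results

**Theorem 1.** *Let $E$ be a reflexive Banach space satisfying* (H1), (H2), *or* (H3). *Let the accretive operator $A$ and the closed convex set $C$ satisfy* (1.1), *and let $g:C\to C$ be weakly contractive. Assume* (C1), (C2), (B0), *and* (R0). *Then the sequence* (IS) *converges strongly to the unique fixed point $q$ of $Q\circ g$. Equivalently, $q$ is the unique solution in $F$ of*

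$$\langle(I-g)(q),J(q-p)\rangle\le0,\qquad p\in F,\tag{3.1}$$

*where $J$ may be replaced by $J_\varphi$.*

*Proof.* By Lemmas 2 and 3, $Q\circ g$ has a unique fixed point $q$, and the equation $q=Q(g(q))$ is equivalent to $q\in F$ and (3.1). Put

$$u=g(q),\quad h=u-q,\quad w_n=J_{r_n}x_n,\quad d_n=\|x_n-q\|,\quad h_n=\langle h,j(x_n-q)\rangle .$$

Note that $\|w_n-q\|\le d_n$ and $\|y_n-q\|\le d_n$. Fix $a<1$ such that $\beta_n\le a$ for large $n$.

*Step 1. The sequence $\{x_n\}$ is bounded.* For $x\in C$, cut the segment from $q$ to $x$ into pieces of length one and a remainder. Applying (1.2) to each piece gives

$$\|g(x)-q\|\le\|x-q\|-\lfloor\|x-q\|\rfloor\psi(1)+\|h\|\le\max\{\|x-q\|,M\},$$

where $M=1+\|h\|+\|h\|/\psi(1)$. Hence $d_{n+1}\le\max\{d_n,M\}$. It follows that $\{x_n\}$, $\{y_n\}$, and $\{g(x_n)\}$ are bounded, and (C1) gives

$$x_{n+1}=\beta_nx_n+(1-\beta_n)w_n+o(1).\tag{3.2}$$

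Suppose, for a contradiction, that $d:=\limsup d_n>0$, and put $c=\psi(d/2)/2>0$. Call an infinite set $N$ of indices *critical* if

$$\lim_{n\in N}d_n=d\qquad\text{and}\qquad\liminf_{n\in N}h_n\ge c .$$

*Step 2. A critical set exists.* Apply $j(x_{n+1}-q)$ to the identity

$$x_{n+1}-q=\alpha_n(g(x_n)-g(q))+\alpha_nh+(1-\alpha_n)(y_n-q).$$

This gives

$$d_{n+1}\le d_n+\alpha_n\big(h_{n+1}-\psi(d_n)\big).\tag{3.3}$$

It suffices to show that, for each $t\in(d/2,d)$, infinitely many $n$ satisfy both $d_n>t$ and $h_n>c$. Suppose this fails for some $t$. For large $n$, the inequality $d_{n+1}>t$ then implies $h_{n+1}\le c$, and it also implies $d_n\ge d_{n+1}-\alpha_n\|h\|>d/2$. So (3.3) yields

$$d_{n+1}\le\max\{t,\ d_n-c\alpha_n\}\qquad\text{for all large }n .$$

By (C2), $d_n\le t$ for all large $n$, which contradicts $t<d$.

*Step 3. If $N$ is critical, then so is $N-1:=\{n\ge0:n+1\in N\}$. Moreover, with $\ell_n=j(w_n-q)$,*

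$$\lim_{n\in N-1}\|w_n-q\|=d,\qquad\liminf_{n\in N-1}\langle h,\ell_n\rangle\ge c.\tag{3.4}$$

Let $n\to\infty$ in $N-1$. By (3.2),

$$d_{n+1}\le d_n-(1-a)\big(d_n-\|w_n-q\|\big)+o(1).$$

Since $d_{n+1}\to d$ and $\limsup d_n\le d$, we obtain $d_n\to d$ and $\|w_n-q\|\to d$. Next, (2.1) with $z=q$ and $b=0$ gives

$$\langle x_n-q,\ell_n\rangle\ge\|w_n-q\|=\langle w_n-q,\ell_n\rangle .$$

By (3.2), also $\langle x_{n+1}-q,\ell_n\rangle\ge\|w_n-q\|-o(1)$. Thus $\ell_n$ norms both $x_n-q$ and $x_{n+1}-q$ up to an error $o(1)$. Lemma 1(b) gives

$$h_n=\langle h,\ell_n\rangle+o(1),\qquad h_{n+1}=\langle h,\ell_n\rangle+o(1).$$

Since $\liminf h_{n+1}\ge c$, all the claims follow.

*Step 4. There are $z\in C$ and $\kappa>0$ such that every critical set $N$ satisfies*

$$\limsup_{n\in N-1}\|x_n-z\|\ge\limsup_{n\in N}\|x_n-z\|+\kappa.\tag{3.5}$$

Take $\theta$ from Lemma 1(b) for $h$ and $\delta=\min\{c/4,d/2\}$. Since $q=Qu$, Lemma 2 provides $\lambda>0$ such that $z=J_\lambda u$ satisfies $\|z-q\|\le\min\{\theta/2,c/4\}$. These choices do not depend on $N$. We have

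$$\langle w_n-q,j(w_n-z)\rangle\ge\|w_n-z\|-\|z-q\|\ge\|w_n-q\|-\theta .$$

So Lemma 1(b) and (3.4) give, for large $n\in N-1$,

$$\langle u-z,j(w_n-z)\rangle\ge\langle h,j(w_n-z)\rangle-\frac c4\ge\langle h,\ell_n\rangle-\frac c2\ge\frac c4 .$$

Now apply (2.1) with $b=(u-z)/\lambda\in Az$. By (R0),

$$\|w_n-z\|\le\|x_n-z\|-\frac{\varepsilon c}{4\lambda}$$

for these $n$. Together with (3.2), this proves (3.5) with $\kappa=(1-a)\varepsilon c/(4\lambda)$.

To finish, take a critical set $N$ from Step 2. By Step 3, all the sets $N-k$ are critical, so (3.5) gives $\sup_n\|x_n-z\|\ge k\kappa$ for every $k$. This contradicts Step 1. Hence $d=0$, that is, $x_n\to q$. □

**Corollary 1.** *Let $E$ be uniformly smooth, and let $A$ be accretive with $F\ne\emptyset$ and $R(I+rA)=E$ for all $r>0$. Under* (C1), (C2), *and* (R0), *for any $u,x_0\in E$ the sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n$$

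*converges strongly to $Qu$.*

*Proof.* Uniformly smooth spaces are known to be reflexive and to satisfy (H1); see [11, Remark 3.7]. Apply Theorem 1 with $C=E$, $g\equiv u$, and $\beta_n=0$. □

*Remark 1.* Conditions (B) and (R) imply (B0) and (R0). Hence Theorem 1 contains Theorem 3 of [7] and, with $\psi(t)=(1-k)t$, Theorems 1 and 2 and Corollary 1 of [7]. It also contains [10, Theorem 3.1], with uniform convexity and uniform Gâteaux smoothness replaced by reflexivity and any one of (H1)–(H3).

*Remark 2.* Several devices in the proof have antecedents.

- Identifying the limit through $Q\circ g$ and subdividing a segment, as in Step 1, go back to Suzuki [19]. The former is also used in [7].
- Arguing along indices at which the distance to $q$ fails to decrease is in the spirit of Maingé [20] and of [10, 11].
- Looking backward from an almost extremal index is familiar from Ishikawa [21] and Suzuki [8], where it is applied to the displacements in order to prove asymptotic regularity.

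To our knowledge, the new part is Steps 3 and 4. There only the scalar $h_n$ is carried backward, and the contradiction comes from the second reference point $J_\lambda u$.

*Remark 3.* A recent preprint [22] announces that every reflexive Banach space has the fixed point property for nonexpansive mappings. Granting that result, Theorem 1 applies in every reflexive space with a uniformly Gâteaux differentiable norm. Nothing above depends on it.
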